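\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\title{\Large\bf Universal Consistency of Censored Quantile Regression Forests with Response-Dependent Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existing consistency proof for censored quantile regression forests needs a regular covariate density, a Lipschitz model and a consistent estimate of the censoring law. It also treats the forest weights as independent of the responses. We remove all four requirements for consistency at a random test point, under any splitting criterion and with leaves that grow arbitrarily slowly. We find necessary and sufficient conditions on the tuning parameters and, for Lipschitz models, the exact worst-case rate. At a prescribed test point, arbitrary response-dependent splits require leaves of larger order than $\log\log n$. Forests that choose among randomly drawn thresholds escape this barrier: under a H\"older condition, any diverging leaf size suffices.
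\end{abstract}

\noindent{\it Keywords:} Random forest; Right censoring; Conditional quantile; Universal consistency.

\section{Introduction}

A patient's prognosis is often reported as a quantile of the survival time given the patient's characteristics. The records from which it is estimated are rarely regular. Covariates may be discrete or concentrated near a low-dimensional set, and loss to follow-up may change abruptly from one group to the next. Random forests \citep{Br} are attractive for such data because the responses determine which observations count as neighbors. The same feature makes them hard to analyze.

Formally, let $T$ be a survival time, $C$ a censoring time and $X$ a vector of $p$ covariates. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\ind\{T\le C\}$. The target is the $\tau$-th quantile $q_\tau(x)$ of $T$ given $X=x$. \citet{LB} estimate it from a forest-weighted estimating equation, and their Theorem 3 asserts consistency at a given $x$. They assume a covariate density bounded above and below, a Lipschitz conditional distribution, and consistency of the estimated censoring law. Their proof bounds the variance of a weighted average as if the weights did not depend on the responses, although the trees are grown on those responses.

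We study the same class of trees and allow this dependence. Leaves hold between $m$ and $M$ observations, each child receives at least a fraction $\gamma$ of its parent, and each variable is split with probability at least $\pi$. There are three results.
\begin{enumerate}
\item {\it Universal consistency.} The forest is consistent at a random test point, for every covariate law and without smoothness, as soon as
\[
m\to\infty\qquad\text{and}\qquad \pi\gamma\log(n/M)\to\infty .
\]
For $p\ge2$, neither requirement can be weakened over the class (Theorem~\ref{thm:univ}).
\item {\it Exact rate.} If the law of $T$ is Lipschitz in $x$, the worst-case integrated error for $p\ge2$ has order $m^{-1/2}+(M/n)^\kappa$, where $\kappa$ solves
\begin{equation}\label{eq:kappa}
\pi(1-\gamma)^{1-\kappa}+(1-\pi)2^\kappa=1 .
\end{equation}
There is no logarithmic factor, and the censoring law may be discontinuous in $x$ (Theorem~\ref{thm:rate}).
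\item {\it A prescribed test point.} Here $m/\log\log n\to\infty$ suffices for every splitting rule, and with smaller leaves the conclusion of Li and Bradic can fail. When the criterion selects among randomly drawn thresholds, however, we prove consistency for H\"older models under their original requirement $m\to\infty$ (Theorems~\ref{thm:point} and~\ref{thm:neg}).
\end{enumerate}

\subsection{Related Work}

The tree conditions originate with \citet{Me}. \citet{EM} point out that his proof treats the weights as fixed. They prove consistency for uncensored data with large leaves, assuming that the conditional distribution varies little within a leaf. Another remedy is honesty, in which separate observations are used for splitting and for estimation; see \citet{ATW}, \citet{LB20} and \citet{BLa}. Distribution-free consistency of data-dependent regression partitions goes back to \citet{GO} and \citet{No}. Bounds that hold simultaneously over all possible leaves are given by \citet{WW} and \citet{BPS}, and need leaves of larger order than $\log n$. \citet{CKT} show that unbalanced splits can spoil pointwise accuracy. Our counterexample uses balanced splits.

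For censored data, the closest work is \citet{Cui}. With a density bounded above and below, their bound for adaptive trees requires $m$ to dominate $\log n\log\log n$. For Lipschitz hazards and purely random splits they obtain a stochastic term with logarithmic factors and a bias exponent below $\gamma/(4p)$ (Theorems 4.1, 4.3 and 4.5 of the arXiv version). For $\pi=1/p$, the exponent in our integrated bound is at least $\gamma/p$. The consistency theorems of \citet{IK} and \citet{BLb} concern covariates with finitely many values. \citet{ZP} prove weak convergence of a censored quantile forest around its mean and leave consistency open.

\subsection{Organization}

Section~\ref{sec:meth} defines the estimator, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:ex} gives two examples that mark their limits. Section~\ref{sec:disc} discusses what remains open. The theorems are proved in the Appendix.

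\section{Censored Quantile Regression Forest}\label{sec:meth}

We take $X\in[0,1]^p$, with law $\mu$, and allow $C=\infty$. Write $O=(Y,\delta)$ and
\[
F(t|x)=\P(T\le t\mid X=x),\qquad G(t|x)=\P(C\ge t\mid X=x).
\]
The law of $O$ given $X=x$ is $P_x$, and its law given $X\in R$ is $P_R$.

\subsection{Forest weights}

A tree partitions the cube by successive axis-parallel cuts. For a box $R$, let $N(R)$ be the number of observations in it and $\hat P_R$ the empirical law of their responses $O_i$. If $R_b(x)$ is the leaf of the $b$-th tree that contains $x$, the forest weights and the weighted empirical law are
\[
w(X_i,x)=\frac1B\sum_{b=1}^B\frac{\ind\{X_i\in R_b(x)\}}{N(R_b(x))},
\qquad \hat P_x=\frac1B\sum_{b=1}^B\hat P_{R_b(x)} .
\]
The number of trees $B\ge1$ is arbitrary and may depend on $n$.

\subsection{Estimating equation}

For a finitely supported law $Q$ of $O$, the product-limit distribution function is
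\[
F_Q(t)=1-\prod_{u\le t}\Big\{1-\frac{Q(Y=u,\delta=1)}{Q(Y\ge u)}\Big\},\qquad 0/0=0 .
\]
Put $\hat F(\cdot|x)=F_{\hat P_x}$. Let $\hat G(q|x)$ be the corresponding product-limit estimate of $\P(C>q\mid X=x)$, with events preceding censorings in a tie. These are the estimators of \citet{Be} with forest weights, and $\hat G$ is the one that \citet{LB} use in their experiments. By telescoping, $\{1-\hat F(q|x)\}\hat G(q|x)=\hat P_x(Y>q)$. Their score therefore factors:
\begin{equation}\label{eq:score}
S_n(q;\tau)=(1-\tau)\hat G(q|x)-\sum_{i}w(X_i,x)\ind\{Y_i>q\}=\hat G(q|x)\{\hat F(q|x)-\tau\}.
\end{equation}
We solve the equation by taking the first crossing,
\[
\hat q_\tau(x)=\inf\{q:\hat F(q|x)\ge\tau\},\qquad \inf\emptyset=\infty .
\]
This needs no search interval and remains suitable when $T$ has atoms. Li and Bradic analyze a minimizer $q_n$ of $|S_n|$ over an interval $[-r,r]$. Section~\ref{sec:point} shows that our consistency results cover $q_n$ too.

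\section{Theoretical Developments}\label{sec:theory}

Fix $\tau\in(0,1)$. In asymptotic statements $p$ is fixed.

\begin{condition}\label{c:ind}
$T$ and $C$ are independent given $X$, and $\P(T=C\notin D)=0$ for some countable set $D\subset\mathbb R$.
\end{condition}

The clause on ties holds if either conditional distribution is continuous, and also if times are recorded on a grid. Section~\ref{sec:ties} shows that it cannot be dropped.

\begin{condition}\label{c:tree}
Every leaf holds at least $m$ and at most $M$ observations. Each child holds at least a fraction $\gamma\in(0,1/2]$ of the observations of its parent. Given the data and the construction of the tree so far, including the decision to split a node, each variable is used for that split with probability at least $\pi>0$.
\end{condition}

We call such a forest {\it admissible}. Its cuts may otherwise depend on all the data in any way. Least-squares, log-rank and quantile-loss criteria are all allowed.

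Let $\mathcal X_\tau$ be the set of $x$ at which the $\tau$-th quantile $q_\tau(x)$ is unique and $\P\{C>q_\tau(x)\mid X=x\}>0$. Under the strict monotonicity assumed by Li and Bradic, it contains every $x$. We measure error by
\[
\mathcal R_n=\E\int_{\mathcal X_\tau}\min\{1,|\hat q_\tau(x)-q_\tau(x)|\}\,\mu(dx).
\]

\subsection{Rate of convergence}

\begin{condition}\label{c:lip}
There are $L<\infty$ and $a\in(0,1]$ such that, for all $x,x'$ in the support of $\mu$ and all $u\in(0,a]$,
\begin{gather*}
\sup_t|F(t|x)-F(t|x')|\le L\|x-x'\|_1,\qquad G(q_\tau(x)+a|x)\ge a,\\
F(q_\tau(x)-u|x)\le\tau-au,\qquad F(q_\tau(x)+u|x)\ge\tau+au .
\end{gather*}
\end{condition}

This condition is used only for the rate. It asks for no density of $X$ and no continuity of $G$. Equation \eqref{eq:kappa} has a unique root $\kappa\in(0,1]$, and $\pi\gamma\le\kappa\le3\pi\gamma$ when $\pi\le1/2$ (Lemma~\ref{l:width}). Our lower bounds concern the range
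\begin{equation}\label{eq:range}
p\ge2,\qquad \pi\le1/p,\qquad \gamma\le1/5,\qquad 3m\le M<n .
\end{equation}

\begin{theorem}\label{thm:rate}
Under Conditions \ref{c:ind}--\ref{c:lip}, with a universal constant $c_0$,
\[
\mathcal R_n\le \frac{c_0}{a^3}\Big\{\sqrt{\frac{\log(2p)}m}+Lp\Big(\frac Mn\Big)^\kappa\Big\}.
\]
Conversely, assume \eqref{eq:range}, $L\ge3$ and $a\le\min(\tau,1-\tau)$. The supremum of $\mathcal R_n$ over the laws and forests satisfying Conditions \ref{c:ind}--\ref{c:lip} is at least $c\{m^{-1/2}+(M/n)^\kappa\}$, where $c>0$ depends only on $p$ and $\tau$.
\end{theorem}

The first term has the order of the error of an average of $m$ independent responses. Thus reusing the responses for splitting costs only a constant factor in this term. The choice $m\asymp M\asymp n^{2\kappa/(2\kappa+1)}$ gives the rate $n^{-\kappa/(2\kappa+1)}$.

\subsection{Universal consistency}

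We now drop Condition~\ref{c:lip} and let all of $m,M,\pi,\gamma$ vary with $n$.

\begin{theorem}\label{thm:univ}
If
\begin{equation}\label{eq:iff}
m\to\infty\qquad\text{and}\qquad\pi\gamma\log(n/M)\to\infty,
\end{equation}
then $\mathcal R_n\to0$ for every law satisfying Condition~\ref{c:ind} and every sequence of admissible forests. If the parameters satisfy \eqref{eq:range} but not \eqref{eq:iff}, then $\mathcal R_n\not\to0$ for some fixed law satisfying Conditions \ref{c:ind} and \ref{c:lip} and some sequence of admissible forests.
\end{theorem}

For fixed $\pi$ and $\gamma$, \eqref{eq:iff} reads $m\to\infty$ and $M/n\to0$, the leaf-size requirement of Li and Bradic. Covariates in $\mathbb R^p$ are covered by an increasing transformation of each coordinate. If a covariate has atoms, balanced cuts are made available by breaking ties at random, for the test point as well. This replaces $X$ by a vector with continuous marginals and leaves the conditional law of $(T,C)$ unchanged, so the theorem still applies.

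\subsection{Consistency at a prescribed point}\label{sec:point}

Now fix $x\in\mathcal X_\tau$, $\pi$ and $\gamma$. Let $\mathcal Z$ consist of the sets $\{Y\ge t\}$ and $\{Y\le t,\delta=1\}$ for $t\in[-\infty,\infty]$, and put $d(Q,Q')=\sup_{Z\in\mathcal Z}|Q(Z)-Q'(Z)|$.

\begin{condition}\label{c:point}
$X$ has a density on $[0,1]^p$ bounded above and below by positive constants, and $d(P_{x'},P_x)\to0$ as $x'\to x$.
\end{condition}

Some continuity is unavoidable here, since the conditional law can be altered at one point without changing the data. The next condition singles out a family of response-dependent rules.

\begin{condition}\label{c:rand}
We have $\gamma\le1/3$ and $M\ge2m$, and a node is split exactly when it holds $N>M$ observations. Using fresh randomness, the node draws a nonempty set of variables from a fixed law that gives each singleton probability at least $\pi$. For each drawn variable it draws a fixed number $K$ of ranks $i$, uniformly among those with $\min(i,N-i)\ge\max(m,\gamma N)$. The candidate cut of rank $i$ passes through the $i$-th smallest value in the node, which goes left. The choice among the candidates may depend in any way on the responses and on which observations each candidate sends left, but not otherwise on the covariates.
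\end{condition}

Random thresholds are used in extremely randomized trees \citep{GEW} and in the implementation of \citet{BLb}. Any of the usual criteria can make the final choice.

\begin{theorem}\label{thm:point}
Assume Conditions \ref{c:ind}, \ref{c:tree} and \ref{c:point}, and $M/n\to0$. Then $\hat q_\tau(x)\to q_\tau(x)$ in probability in either of the following cases.
\begin{enumerate}
\item[(a)] $m/\log\log n\to\infty$.
\item[(b)] $m\to\infty$, Condition~\ref{c:rand} holds, and $\|P_{x'}-P_x\|_{\rm TV}=O(\|x'-x\|^\alpha)$ as $x'\to x$, for some $\alpha>0$.
\end{enumerate}
\end{theorem}

The idea behind (b) is that a random threshold seldom passes through a much smaller descendant node. Early decisions then reveal nothing about how the observations are arranged inside a box surrounding that descendant. The proof repeats this observation over a decreasing sequence of node sizes.

\paragraph{The minimizer $q_n$.}
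The consistency statements in Theorems \ref{thm:univ} and \ref{thm:point} also hold for $q_n$, at those $x\in\mathcal X_\tau$ where $F(\cdot|x)$ is continuous, $q_\tau(x)\in[-r,r]$ and $P_x(Y>r)>0$. Indeed, the proofs give $\hat P_x(Y>r)\to P_x(Y>r)$, and $\hat F(t|x)\to F(t|x)$ on a dense subset of $\{t:G(t|x)>0\}$. By monotonicity the latter convergence is uniform on $[-r,r]$. On that interval $\hat P_x(Y>r)\le\hat G\le1$, so \eqref{eq:score} yields
\[
|\hat F(q_n|x)-\tau|\le|\hat F(q_\tau(x)|x)-\tau|\big/\hat P_x(Y>r)\to0 .
\]
Hence $F(q_n|x)\to\tau$ and $q_n\to q_\tau(x)$, all limits being in probability.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Ties that move with the covariate}\label{sec:ties}

Let $X$ be uniform on $[0,1]$. Given $X$, let $T$ and $C$ be independent and uniform on $\{X,2\}$ and $\{X,3\}$ respectively. Then $q_{0.55}(x)=2$, and only the clause on ties in Condition~\ref{c:ind} fails. Within a leaf, events and censorings before time $1$ are interleaved in the ratio $2:1$, while the mass at risk falls from $1$ to $1/4$. The leaf's observed law is therefore that of an independent censoring model with $F(1)=1-(1/4)^{2/3}>0.6$. By Lemmas \ref{l:pl}(i) and \ref{l:max}, a single tree with $m\to\infty$ has $\hat q_{0.55}(X)\le1$ with probability tending to one.

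\subsection{Small leaves at a prescribed point}

\begin{theorem}\label{thm:neg}
Let $p\ge2$, let $X$ be uniform on $[0,1]^p$, and let $T$ and $C$ be standard normal, with $X,T,C$ independent. Fix $x$, $\gamma\le1/3$ and $A>0$. Suppose that $m\to\infty$, $m\le A\log\log n$ and $M=3m$. There are $\pi>0$, $\theta>0$ and an admissible rule such that, for any number of trees,
\[
\liminf_n\P\{\hat q_\tau(x)\ge q_\tau(x)+\theta/2\}\ge1/2 .
\]
For a fixed $r>|q_\tau(x)|+\theta$ and small enough $\pi$, the same holds for $q_n$ computed with the true $G$ in place of $\hat G$.
\end{theorem}

The proof also works along subsequences, so the threshold in Theorem~\ref{thm:point}(a) is exact. With the true $G$, this example satisfies all five conditions of \citet{LB}. Their Theorem 3 therefore needs a further hypothesis once splits may depend on the responses.

\section{Discussion}\label{sec:disc}

At a random test point, censored quantile regression forests need neither honesty nor smoothness. At a prescribed point, the necessary leaf size depends on what the splitting rule is allowed to see.

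Our lower bounds are worst cases over admissible forests. They do not prevent a particular criterion from doing better, and the term $m^{-1/2}$ is attained by a single tree. Theorem~\ref{thm:point}(b) leaves open whether an exhaustive least-squares search over thresholds is consistent at every point when $m=O(\log\log n)$. We also do not treat weights that count bootstrap multiplicities.

\section{Appendix}

Write $\mathbf P$ for the law of $(X,O)$, and $\mathbf P_n,\mu_n$ for the empirical measures. The $j$-th side length of a box $R$ is $|R|_j$. To {\it halve} a node with $N$ observations is to split it into children of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The symbol $\lesssim$ hides constants that do not depend on $n,m,M$.

We use two standard facts about a class of sets $W$ with VC dimension at most $v\ge1$ \citep[Sections 3 and 5]{BBL}.
\begin{itemize}
\item[(V1)] For independent $\xi_1,\dots,\xi_N$, the mean of $\sup_W|\sum_i\{\ind(\xi_i\in W)-\P(\xi_i\in W)\}|$ is at most a universal constant times $\sqrt{vN}$. Its proof by symmetrization and chaining does not need identical distributions.
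\item[(V2)] For $n$ i.i.d.\ observations and fixed $v$, with probability tending to one, every count $N(W)$ differs from its mean by $\lesssim\sqrt{N(W)\log n}+\log n$.
\end{itemize}

\subsection{Three lemmas}

The first lemma rests on the Duhamel identity \citep{GJ}. Weighting the error by $G$ follows \citet{BLM}.

\begin{lemma}\label{l:pl}
Let $Q$ be the law of $O$ for independent $T$ and $C$, where $F(t)=\P(T\le t)$ and $G(t)=\P(C\ge t)$. Let $Q'$ and $Q_k$ be finitely supported laws.

(i) For every $t$, $G(t)|F_{Q'}(t)-F(t)|\le3d(Q,Q')$.

(ii) Let $D$ be countable and dense, with $\P(T=C\notin D)=0$. Suppose that $Q_k(I\times\{e\})\to Q(I\times\{e\})$ for $e=0,1$ and all intervals $I$ with endpoints in $D\cup\{\pm\infty\}$. Then $F_{Q_k}(t)\to F(t)$ for every $t\in D$ with $G(t)>0$.
\end{lemma}

\begin{proof}
(i) Assume $G(t)>0$. Put $H(u)=Q(Y\ge u)=G(u)\{1-F(u-)\}$ and $\nu(du)=Q(Y\in du,\delta=1)=G(u)F(du)$. Define $H',\nu'$ from $Q'$, and set $\Lambda'(du)=\nu'(du)/H'(u)$ and $\phi(u)=\prod_{u<v\le t}(1-\Lambda'\{v\})$. Then $d\phi=\phi\,d\Lambda'$. Integrating the differential of $(1-F)\phi$ over $(-\infty,t]$ gives
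\[
F(t)-F_{Q'}(t)=\int_{(-\infty,t]}\frac{\phi}{G}\,d(\nu-\nu')+\int_{(-\infty,t]}\frac{\phi}{G}\,(H'-H)\,d\Lambda' .
\]
The function $\phi/G$ is nondecreasing with values in $[0,1/G(t)]$. Its level sets are intervals, so the first integral is at most $2d(Q,Q')/G(t)$ in absolute value. The second is at most $d(Q,Q')/G(t)$, because $\int\phi\,d\Lambda'\le1$.

(ii) Take a finite $D_0\subset D\cap(-\infty,t]$ containing $t$. In each open interval of $(-\infty,t]\setminus D_0$ choose points $u<v$. Form $Q_k^+$ by moving that interval's events to $u$ and its censorings to $v$, and form $Q_k^-$ by doing the reverse. In both, replace observations above $t$ by $(t+1,1)$.

Suppose an interval has initial mass at risk $h$, event mass $h_1$ and censored mass $h_0$. By telescoping, its product-limit factor lies between $1-h_1/(h-h_0)$ and $1-h_1/h$. Hence $F_{Q_k^+}(t)\le F_{Q_k}(t)\le F_{Q_k^-}(t)$.

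The laws $Q_k^\pm$ converge in total variation to the analogous $Q^\pm$. Now round $T$ as events are rounded and $C$ as censorings are, sending values above $t$ to $t+1$. This preserves independence, $F(t)$ and $G(t)$. The resulting observed law is within $\eta$ of $Q^\pm$ in total variation, where $\eta$ is the probability that $T$ and $C$ fall in the same open interval. By (i), $\limsup_k|F_{Q_k^\pm}(t)-F(t)|\le3\eta/G(t)$. As $D_0$ increases to $D\cap(-\infty,t]$, $\eta$ decreases to $\P(T=C\notin D,\,T<t)=0$.
\end{proof}

The second lemma controls all partitions at once, as in \citet{No}; see \citet{LLM} for related counts of tree partitions. With $\Pi$ ranging over tree partitions having at most $J=\lfloor n/m\rfloor$ leaves, put
\[
\varepsilon_n=\sup_\Pi\sum_{R\in\Pi}\sup_{Z\in\mathcal Z}|(\mathbf P_n-\mathbf P)(R\times Z)| .
\]

\begin{lemma}\label{l:max}
$\E\varepsilon_n$ is at most a universal constant times $\sqrt{\log(2p)/m}$. The leaves of every admissible tree satisfy
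\[
\sum_R|\mu_n(R)-\mu(R)|\le\varepsilon_n,\qquad\sum_R\mu(R)\,d(\hat P_R,P_R)\le2\varepsilon_n .
\]
\end{lemma}

\begin{proof}
The class $\mathcal Z$ contains the empty set and the whole space. Separating positive and negative terms gives $\varepsilon_n\le2\sup_W|(\mathbf P_n-\mathbf P)(W)|$, over the sets $W=\bigcup_{R\in\Pi}R\times Z_R$. Allowing empty leaves, we may assume there are exactly $J$ leaves.

Consider $v$ points. Their assignment to leaves is determined by the shape of the tree, the split variables and the leaf counts $v_1,\dots,v_J$, since these counts say how many points go left at each node. There are at most $4^J$ shapes, $p^J$ choices of variables and $\{e(1+v/J)\}^J$ count vectors. The sets $Z_R$ contribute at most $\prod_l2(v_l+1)\le\{2(1+v/J)\}^J$ traces. Shattering thus forces $2^{v/J}\le8ep(1+v/J)^2$, so $v$ is at most a universal multiple of $J\log(2p)$. Now apply (V1).

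The last two claims follow from the definition of $\varepsilon_n$ and from
\[
\mu(R)|\hat P_R(Z)-P_R(Z)|\le|\mu_n(R)-\mu(R)|+|(\mathbf P_n-\mathbf P)(R\times Z)|.\qedhere
\]
\end{proof}

The third lemma develops the mass-times-width argument for median trees in \citet[Chapter 20]{DGL}.

\begin{lemma}\label{l:width}
Equation \eqref{eq:kappa} has a unique root $\kappa\in[\pi\gamma,1]$, and $\kappa\le3\pi\gamma$ if $\pi\le1/2$. For every admissible tree and every $j$, $\E\sum_R\mu_n(R)|R|_j\le(M/n)^\kappa$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:kappa} is strictly increasing and convex in $\kappa$. It equals $1-\pi\gamma$ at $0$ and $2-\pi$ at $1$. So the root exists, and comparison with the chord gives $\kappa\ge\pi\gamma$. The inequality $1\ge\pi(1-\gamma)+(1-\pi)(1+\kappa\log2)$ gives the upper bound.

Grow the tree one split at a time, and track the sum of $N(R)^{1-\kappa}|R|_j$ over the current leaves. A split along $j$ multiplies a node's contribution by at most $(1-\gamma)^{1-\kappa}$, since the two widths add up to that of the parent. Any other split multiplies it by at most $2^\kappa$, by concavity. By Condition~\ref{c:tree} and \eqref{eq:kappa}, the sum is a supermartingale. It starts at $n^{1-\kappa}$ and stops within $n$ steps. At the end, $N(R)\le M^\kappa N(R)^{1-\kappa}$ for each leaf.
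\end{proof}

\subsection{Integrated error}

Put $\mu_x=B^{-1}\sum_b\mu(\cdot\mid R_b(x))$, $\bar P_x=\int P_{x'}\,\mu_x(dx')$ and $\Delta(x)=d(\hat P_x,\bar P_x)$. By convexity and Lemma~\ref{l:max},
\begin{equation}\label{eq:Delta}
\int\Delta\,d\mu\le2\varepsilon_n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
{\it Upper bound.} Let $\beta(x)=\int\sup_t|F(t|x')-F(t|x)|\,\mu_x(dx')$. Within a leaf $R$ the integrand is at most $\min(1,L\sum_j|R|_j)$. Lemmas \ref{l:max} and \ref{l:width} give
\[
\E\int\beta\,d\mu\le\E\varepsilon_n+Lp(M/n)^\kappa .
\]
In each $P_{x'}$, replace $F(\cdot|x')$ by $F(\cdot|x)$ and keep the censoring law. Conditioning on $C$ shows that this moves $\bar P_x$ by at most $\beta(x)$ in the distance $d$. The new mixture is the observed law for independent variables described by $F(\cdot|x)$ and $\bar G_x=\int G(\cdot|x')\,\mu_x(dx')$. By Lemma~\ref{l:pl}(i),
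\[
\bar G_x(t)\,|\hat F(t|x)-F(t|x)|\le3\{\Delta(x)+\beta(x)\}.
\]
Write $q=q_\tau(x)$ and suppose that $\Delta+\beta<a^3/12$ at $x$. If $\sup_t|F(t|x')-F(t|x)|<a^2/2$, then $q_\tau(x')\ge q-a/2$, and so $G(q+a/2|x')\ge a$. By Markov's inequality, such $x'$ carry at least half the mass of $\mu_x$. Thus $\bar G_x(q+a/2)\ge a/2$, and $|\hat F-F|\le6(\Delta+\beta)/a$ up to $q+a/2$. Condition~\ref{c:lip} now gives $|\hat q_\tau(x)-q|\le6(\Delta+\beta)/a^2$. In all cases, therefore, $\min\{1,|\hat q_\tau(x)-q|\}\le12(\Delta+\beta)/a^3$. Integration proves the bound.

\medskip\noindent{\it Lower bound, first term.} Let $X$ be uniform, let $T$ be uniform on $[0,1]$ and independent of $X$, and let $C=\infty$. Grow one tree by halving along a uniformly drawn variable while $N\ge2m$. In a leaf, $\hat q_\tau$ is the $\lceil\tau N\rceil$-th order statistic of $N<2m$ independent uniform variables. By Stirling's formula its density is at most $c_\tau\sqrt N$. Hence
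\begin{equation}\label{eq:low1}
\mathcal R_n\ge c_1m^{-1/2},\qquad c_1=c_1(\tau)>0 .
\end{equation}

\medskip\noindent{\it Lower bound, second term.} Let $X$ be uniform on the union of the slabs $\mathcal X_0=\{x_1\le1/3\}$ and $\mathcal X_1=\{x_1\ge2/3\}$. On $\mathcal X_i$ let $T$ be uniform on $[i,i+1]$, and let $C=\infty$. Both this law and the previous one satisfy Condition~\ref{c:lip}.

Split a node exactly when $N>M$. With probability $1-\pi$, halve it along a uniformly drawn variable $j\ge2$. With probability $\pi$, {\it trim} it: cut off $\max(m,\lceil\gamma N\rceil)$ observations along variable $1$, from the end of the slab that is in the majority (either end in a tie). Under \eqref{eq:range}, a trim removes at most $N/3$ observations and the rule is admissible. Call a node {\it main} if it is not contained in a piece that was cut off.

We first show that main leaves carry enough mass. Give a node the value $z^{1-\kappa}$, where $z=N+3m$. After halving, the children's values sum to at least $2^\kappa(z+2m)^{1-\kappa}$. After trimming, the retained child has value at least $\{(1-\gamma)(z-m)\}^{1-\kappa}$. Put $\omega=\pi(1-\gamma)^{1-\kappa}\le1/2$. By \eqref{eq:kappa}, the expected total value of the main children of a main node is at least
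\[
\omega(z-m)^{1-\kappa}+(1-\omega)(z+2m)^{1-\kappa}\ge\{(z-m)(z+2m)\}^{(1-\kappa)/2}\ge z^{1-\kappa}.
\]
A main leaf has $N\ge M/2\ge3m/2$, so its value is at most $(3N)^{1-\kappa}\le3NM^{-\kappa}$. It follows that
\begin{equation}\label{eq:main}
\E\sum_{R\text{ main leaf}}\mu_n(R)\ge\tfrac13(M/n)^\kappa .
\end{equation}

Next we show that main leaves mix the two slabs. Let $f(R)$ be the fraction of the observations of $R$ that lie in $\mathcal X_0$, and put $g(R)=(|f(R)-\frac12|-\frac14)_+$. A trim lowers the share of the majority slab, but not below $1/4$, so it does not increase $g$ on the retained child.

Condition on the random choices of variables, which determine all node sizes. Permuting the $j$-th coordinates, $j\ge2$, among the members of a node changes no ancestor's membership. Hence a child obtained by halving is a uniformly random subset of its parent, given the parent's members and all first coordinates. If its size is $N'$, then $f$ changes by at most $N'^{-1/2}$ in expected absolute value. These sizes decrease geometrically along a path, and $\E g\le n^{-1/2}$ at the root. Each main leaf therefore has conditional mean $\E g(R)\lesssim m^{-1/2}$, with a universal constant. Since $f(1-f)\ge3/16-g$, \eqref{eq:main} gives
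\begin{equation}\label{eq:mix}
\E\sum_R\mu_n(R)f(R)\{1-f(R)\}\ge\tfrac1{16}(M/n)^\kappa-O(m^{-1/2}).
\end{equation}

For $x\in\mathcal X_0$ we have $q_\tau(x)=\tau$. The distribution function of $Y$ under $\bar P_x$ is $1$-Lipschitz, equals $\tau\mu_x(\mathcal X_0)$ at $\tau$, and is at least $\tau-\Delta(x)$ at $\hat q_\tau(x)$. So the loss at $x$ is at least $\tau\mu_x(\mathcal X_1)-\Delta(x)$. With $\psi(u,v)=uv/(u+v)$, the integral $\int_{\mathcal X_0}\mu_x(\mathcal X_1)\,\mu(dx)$ is the average over trees of
\[
\sum_R\psi\{\mu(R\cap\mathcal X_0),\mu(R\cap\mathcal X_1)\}.
\]
The function $\psi$ is $1$-Lipschitz in each argument, and membership of either slab is almost surely an event $\{O\in Z\}$ with $Z\in\mathcal Z$. Replacing $\mu$ by $\mu_n$ therefore costs at most $2\varepsilon_n$, and produces the sum in \eqref{eq:mix}. For any number of trees we obtain
\begin{equation}\label{eq:low2}
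\mathcal R_n\ge\frac{\tau}{16}(M/n)^\kappa-c_2m^{-1/2},\qquad c_2=c_2(p).
\end{equation}
A suitable convex combination of \eqref{eq:low1} and \eqref{eq:low2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Under \eqref{eq:iff}, $\E\varepsilon_n\to0$ and $(M/n)^\kappa\le(M/n)^{\pi\gamma}\to0$. Fix $Z=I\times\{e\}$ with $I$ an interval, and put $h(x)=P_x(Z)$. As in \citet{St}, approximate $h$ in $L^1(\mu)$ by a function $h'$ with a finite Lipschitz constant $L'$. Averaging over the leaves of a tree is a contraction of $L^1(\mu)$. Lemmas \ref{l:max} and \ref{l:width} therefore give
\[
\E\int|\bar P_x(Z)-P_x(Z)|\,\mu(dx)\le2\|h-h'\|_{L^1(\mu)}+L'p\{(M/n)^\kappa+\E\varepsilon_n\}.
\]
Also $|\hat P_x(Z)-\bar P_x(Z)|\le4\Delta(x)$. By \eqref{eq:Delta}, $\hat P_X(Z)\to P_X(Z)$ in probability for an independent test point $X$.

Enlarge $D$ to a countable dense set. Every subsequence has a further subsequence along which, almost surely, this convergence holds for all $I$ with endpoints in $D\cup\{\pm\infty\}$ and both values of $e$. The clause on ties holds conditionally on almost every $X$. Along that subsequence, Lemma~\ref{l:pl}(ii) gives $\hat F(t|X)\to F(t|X)$ for all $t\in D$ with $G(t|X)>0$. If $X\in\mathcal X_\tau$, there are such points $t_1<q_\tau(X)<t_2$ arbitrarily close together, and $F(t_1|X)<\tau<F(t_2|X)$. Hence $\hat q_\tau(X)\to q_\tau(X)$ on this event. Bounded convergence yields $\mathcal R_n\to0$.

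For the converse, if $m\not\to\infty$ use \eqref{eq:low1}. Otherwise $\pi\gamma\log(n/M)$ is bounded along a subsequence, and we use \eqref{eq:low2} with $\kappa\le3\pi\gamma$.
\end{proof}

\subsection{Error at a prescribed point}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
It suffices to show that $d(\hat P_R,P_x)\to0$ in probability for the leaf $R\ni x$ of one tree, with bounds that do not depend on the tree's rule. Since $d$ is bounded and convex, this gives $\E d(\hat P_x,P_x)\to0$, and Lemma~\ref{l:pl}(i) finishes the proof.

\medskip\noindent{\it Regular nodes.} Let $A_0\supset A_1\supset\cdots$ be the nodes containing $x$, with sizes $N_k$. Call a box $A$ {\it regular} if
\[
|N(R)/N(A)-\mu(R\mid A)|\le N(A)^{-1/4}\quad\text{for all boxes }R\subset A .
\]
By (V2), there is an event $\Omega$ of probability tending to one on which every box $A$ with $N(A)\ge\log^3n$ is regular, has $\mu(A)\le2N(A)/n$, and satisfies $d(\hat P_A,P_A)\le N(A)^{-1/4}$.

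Let $\zeta$ be the ratio of the upper to the lower density bound. For large $m$, each child of a regular node has at least a fraction $\gamma/2$ of its $\mu$-mass, and hence at least a fraction $\gamma/(2\zeta)$ of its volume. Put $\rho=1-\pi\gamma/(2\zeta)$. Let $\E_k$ denote expectation given the data and the path up to $A_k$. Let $\Gamma_{k,l}$ be the event that $A_k,\dots,A_{k+l-1}$ are regular and are split. Induction on $l$ gives
\begin{equation}\label{eq:shrink}
\E_k\big[|A_{k+l}|_j\,;\,\Gamma_{k,l}\big]\le\rho^l|A_k|_j .
\end{equation}
For fixed $l$, $\P(\Gamma_{0,l})\to1$, because $N_k\ge\gamma^kn$ and $M/n\to0$. So the diameter of the leaf tends to zero in probability.

We will also use the bound
\begin{equation}\label{eq:cross}
\int\min\Big\{1,\frac{s}{n\prod_j|x'_j-x_j|}\Big\}\,\mu(dx')\lesssim\frac{s\log^pn}{n},\qquad s\ge1 .
\end{equation}
It follows by treating separately the set where some $|x_j'-x_j|\le1/n$.

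\medskip\noindent{\it Part (a).} Following \citet{LJ}, let $H_N$ count the $i$ for which the closed box spanned by $x$ and $X_i$ holds at most $N$ observations. We have
\[
\P\{1+\mathrm{Bin}(n-1,v)\le N\}\le N\,\E\{1+\mathrm{Bin}(n-1,v)\}^{-1}\le N/(nv).
\]
Thus \eqref{eq:cross} gives $\E H_N\lesssim N\log^pn$. With probability tending to one, $H_N\le N^3\log^{p+1}n$ for all $N$.

A box containing $x$ and exactly $N$ observations can be shrunk, without losing any, to a box spanned by $x$ and at most $2p$ of them. Each of these is counted in $H_N$. So such boxes cut out at most $H_N^{2p}$ index sets.

Condition on the covariates and fix $u>0$. Compare the empirical response law of an index set of size $N\ge m$ with the average of its laws $P_{X_i}$. By (V1) and the bounded differences inequality, for large $m$ their distance $d$ exceeds $2u$ with probability at most $e^{-2Nu^2}$. The union bound is
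\[
(\log n)^{2p(p+1)}\sum_{N\ge m}N^{6p}e^{-2Nu^2},
\]
which tends to zero when $m/\log\log n\to\infty$. Finally, the average of the $P_{X_i}$ over the leaf tends to $P_x$, by Condition~\ref{c:point} and the vanishing diameter.

\medskip\noindent{\it Part (b).} Every leaf holds more than $\gamma M$ observations. By (a), passing to subsequences, we may assume $M\le\log^4n$. Put
\[
s_i=M^{1.1^i},\qquad\sigma_i=\min\{k:N_k\le s_i\},\qquad i_*=\max\{i:s_i\le\log^8n\}.
\]
Then $A_{\sigma_0}$ is the leaf, $i_*\ge2$, and $N_{\sigma_i}>\gamma s_i$ for $i\le i_*$. Moreover $s_{i_*-1}\ge\log^6n$, so $\Omega$ covers all nodes down to $A_{\sigma_{i_*-1}}$. Since $M\to\infty$, we have $\sum_{i\ge0}s_i^{-c}\to0$ for every $c>0$.

\smallskip\noindent{\it Step 1: freezing the response law near $x$.} Let $b=\log(1/\rho)/\{4\log(1/\gamma)\}$ and
\[
U=\Big\{x':\|x'-x\|_\infty\le n^{-b},\ \prod_j|x'_j-x_j|\le n^{-1}\log^9n\Big\}.
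\]
Replace $P_{x'}$ by $P_x$ for $x'\in U$. By \eqref{eq:cross}, this changes the law of the sample by $O(n^{-b\alpha}\log^{9+p}n)=o(1)$ in total variation. We work under the modified law from now on.

For large $n$, $\sigma_{i_*}\ge\log n/\{2\log(1/\gamma)\}$. By \eqref{eq:shrink} and Markov's inequality, all sides of $A_{\sigma_{i_*}}$ are at most $n^{-b}$ with probability tending to one. On $\Omega$ its volume is $O(n^{-1}\log^8n)$. Hence $\Omega'=\Omega\cap\{A_{\sigma_{i_*}}\subset U\}$ has probability tending to one.

\smallskip\noindent{\it Step 2: the unexamined box.} Let $E_k\subset A_k$ be the box of points lying strictly on the same side as $x$ of every candidate cut drawn at $A_0,\dots,A_{k-1}$, selected or not. Almost surely no cut passes through $x$. Let $I_k$ index the observations in $E_k$.

Moving their covariates anywhere inside $E_k$ changes no candidate's threshold and no observation's side. By Condition~\ref{c:rand}, it leaves the first $k$ steps unchanged. Now fix an index set $I$, the random draws, all responses and the covariates outside $I$. On $\{I_k=I\}$, the box $E_k$ has finitely many possible values $E$, since its faces lie on the boundary of the cube or pass through observations outside $I$. For each of them, the event $\{\sigma_i=k,I_k=I,E_k=E\}$ is either empty or the product event $\{X_h\in E\text{ for all }h\in I\}$. If $E\subset U$, the response law is constant on $E$. Conditionally on this event, the $X_h$, $h\in I$, are then i.i.d.\ with law $\mu(\cdot\mid E)$. This is the reasoning behind statistically equivalent blocks \citep{Tu}.

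For $2\le i\le i_*$, take $E=E_{\sigma_i}$ and $I=I_{\sigma_i}$. Let $V_i$ be the event that either $E\not\subset U$ or
\begin{equation}\label{eq:local}
\big|\#\{h\in I:X_h\in R,\,O_h\in Z\}-\mu(R\mid E)\,\#\{h\in I:O_h\in Z\}\big|\le s_i^{0.6}
\end{equation}
for all boxes $R$ and all $Z\in\mathcal Z$. Since $|I|\le s_i$, a conditional application of (V1) gives $\P(V_i^c)\lesssim s_i^{-0.1}$.

Let $W_i$ be the event that no candidate drawn before step $\sigma_i$ meets the interior of $A_{\sigma_{i-1}}$. On $\Omega'\cap V_i\cap W_i$, consider $A_k$ with $\sigma_{i-1}\le k\le\sigma_{i-2}$. It lies in the closure of $E$, so at most $2p$ of its observations are outside $I$. For large $M$,
\[
2(s_i^{0.6}+2p)=2(s_{i-2}^{0.726}+2p)\le(\gamma s_{i-2})^{3/4}\le N_k^{3/4}.
\]
Apply \eqref{eq:local} to $A_k$ and its sub-boxes with $Z$ the whole space, and to $A_k$ with general $Z$. This shows that
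\begin{equation}\label{eq:step}
A_k\text{ is regular and }d(\hat P_{A_k},\hat P_E)\le N_k^{-1/4},\qquad\sigma_{i-1}\le k\le\sigma_{i-2}.
\end{equation}

\smallskip\noindent{\it Step 3: early candidates miss later nodes.} Suppose that $A_k$ is regular and $N_k>s_i$, where $i\ge2$. For large $M$, at least $N_k/4$ ranks are available. By regularity, a candidate along $j$ falls within $u|A_k|_j$ of $x_j$ with conditional probability $\lesssim u+N_k^{-1/4}$.

At least $l=\lceil\log(N_k/s_{i-1})/\log(1/\gamma)\rceil$ steps separate $A_k$ from $A_{\sigma_{i-1}}$. A candidate that meets the latter must lie within $|A_{k+l}|_j$ of $x_j$. Take $u=\rho^{l/2}\le(s_{i-1}/N_k)^{2b}$ and use \eqref{eq:shrink} with Markov's inequality. The conditional probability that $\Gamma_{k,l}$ holds and one of the at most $pK$ candidates of step $k$ meets $A_{\sigma_{i-1}}$ is
\[
\lesssim(s_{i-1}/N_k)^{2b}+N_k^{-1/4}.
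\]
Sum over $k<\sigma_i$, using $N_{k+1}\le(1-\gamma)N_k$, to get
\begin{equation}\label{eq:miss}
\P\big(W_i^c,\ A_0,\dots,A_{\sigma_{i-1}}\text{ regular}\big)\lesssim s_{i-1}^{-b/5}+s_i^{-1/4}.
\end{equation}

\smallskip\noindent{\it Step 4: descending to the leaf.} Work on $\Omega'\cap\bigcap_iV_i$. If $i$ is the largest index for which $W_i$ fails, then $\Omega$ and \eqref{eq:step} for the larger indices show that $A_0,\dots,A_{\sigma_{i-1}}$ are regular. Summing \eqref{eq:miss} and the bounds on $\P(V_i^c)$, we see that $\Omega'$ and all the $V_i$ and $W_i$ hold with probability tending to one. On that event $P_{A_{\sigma_{i_*-1}}}=P_x$. Chaining \eqref{eq:step} from this node down to the leaf gives
\[
d(\hat P_{A_{\sigma_0}},P_x)\le2\sum_{i\ge0}(\gamma s_i)^{-1/4}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
{\it Finding a misleading box.} Choose an integer $\ell$ with $n2^{-\ell}\in[1.2m,2.4m)$. For $k\in\{0,1,\dots\}^p$, let $R_k$ be the dyadic box containing $x$ with sides $2^{-k_j}$, and write $|k|=\sum_jk_j$. Call $k$ with $|k|=\ell$ {\it tame} if $N(R_{k'})$ is within $5\%$ of its mean for every $k'\le k$. By Chernoff's inequality, a given $k$ fails to be tame with probability at most $2\sum_{h\ge0}(h+1)^pe^{-cm2^h}=o(1)$.

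Take $k^0$ with $|k^0|=\ell$ and all entries within $1$ of $\ell/p$. Consider the targets
\[
k^i=k^0+im(e_1-e_2),\qquad1\le i\le J=\lfloor\ell/(4pm)\rfloor,
\]
where $e_1,e_2$ are unit vectors. For large $n$, their entries are at least $\ell/(2p)$, and $J\gtrsim\log n/\log\log n$. The part of a target box shared with other targets lies in two boxes of volume $2^{-\ell-m}$. It holds an observation with probability at most $5m2^{-m}$. By Markov's inequality, with probability tending to one at least $J/2$ targets are tame and share no observation with another target. Given the covariates, their responses are independent.

Let $\theta=(6A)^{-1/2}$, and let $Q$ be the law of $O$ when $T$ is shifted by $\theta$. Call a box {\it misleading} if $d(\hat P_R,Q)\le m^{-1/4}$. A tame target holds $N\in[m,3m]$ observations. Under the shifted model it would be misleading with probability at least $1/2$ for large $m$, by (V1). The likelihood ratio of its $N$ latent times has second moment $e^{N\theta^2}\le\sqrt{\log n}$. By the Cauchy--Schwarz inequality, it is misleading under the true model with probability at least $1/(4\sqrt{\log n})$. Hence a tame misleading target exists with probability tending to one. Let $k^*$ be the first one; it is the same for all trees.

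\medskip\noindent{\it Steering the trees.} At a node $R_k$ with $k\le k^*$ and $k\ne k^*$, call $k_j^*-k_j$ the deficit of variable $j$. With probability $p\pi$ draw the variable uniformly, and otherwise take one with the largest deficit. If its deficit is positive, bisect that side. By tameness, each child holds at least $0.85\,n2^{-|k|-1}\ge m$ observations and more than a third of the parent. If the deficit is zero, halve the node along that variable and stop steering; we say that the tree {\it fails}. If $R_{k^*}$ is reached, make it a leaf. All other nodes, and all nodes when $k^*$ does not exist, are halved along a uniformly drawn variable while $N\ge2m$. This rule is admissible.

Index the steering steps by the total deficit $s=\ell,\dots,1$. Let $\xi_s$ indicate a uniform draw, so that the $\xi_s$ are i.i.d.\ Bernoulli$(p\pi)$. Suppose the tree fails on variable $j$. Let $s$ be the most recent step at which $j$ was taken for its deficit, or $s=\ell$ if there is none. At the start of that step, its deficit was at least $s/(2p)$. Exhausting it and then failing takes at least that many uniform draws. Thus $s^{-1}\sum_{h\le s}\xi_h\ge1/(2p)$ for some $s$. By Doob's maximal inequality for the reverse martingale of averages, this has probability at most $2p^2\pi$.

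By Markov's inequality, with probability at least $1/2-o(1)$ the target exists and at most a fraction $4p^2\pi$ of the trees fail. On this event,
\[
d(\hat P_x,Q)\le4p^2\pi+m^{-1/4}.
\]
Let $q=q_\tau(x)$, and let $\Phi$ be the standard normal distribution function. Since $\Phi(q-\theta/2)<\tau$, Lemma~\ref{l:pl}(i) gives $\hat F(q+\theta/2|x)<\tau$ for small $\pi$ and large $n$. This proves the first claim.

With the true $G$, the score at $t$ is within $d(\hat P_x,Q)$ of $G(t)\{\Phi(t-\theta)-\tau\}$. This function vanishes at $q+\theta$ and is bounded away from zero on $[-r,q+\theta/2]$. The second claim follows for small $\pi$.
\end{proof}

\end{document}
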